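\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,parskip,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Lp}{L_{\mathcal{D}}}
\newcommand{\Ln}{\widehat{L}_n}
\newcommand{\ws}{w^{\star}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{A Short Proof of Dimension-Free Risk Bounds\\ for Non-Convex Stationary Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Foster, Sekhari and Sridharan proved that, in a non-convex generalized linear model, every point with a small empirical gradient has small excess risk. Their theorem gives 1) a dimension-free $n^{-1/2}$ rate for every smooth norm, and 2) $n^{-1}$ rates in the low-dimensional and sparse regimes. We give a short, self-contained proof of all three bounds, with the same dependence on every parameter.

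The proof follows a single scalar, the derivative of the risk along the ray from the true parameter. One induction on random signs controls it. This induction takes the place of vector contraction, the Rademacher chain rule, scalar contraction and both concentration inequalities of the original argument. No covering or peeling is needed.
\end{abstract}

\section{Introduction}

A gradient method run on a non-convex objective can promise little more than an approximate stationary point. For learning, one needs to know that such a point also predicts well.

Let $(x_1,y_1),\dots,(x_n,y_n)$ be independent draws from a distribution $\mathcal{D}$. For a loss $\ell$ and a parameter $w\in\W\subseteq\R^d$, write
\[
\Lp(w)=\E\,\ell(w;x,y),\qquad \Ln(w)=\frac1n\sum_{t=1}^n\ell(w;x_t,y_t),\qquad L^\star=\inf_{w\in\W}\Lp(w).
\]
The main theorem of \citet[Theorem~3]{fss} bounds $\Lp(w)-L^\star$ in terms of $\|\nabla\Ln(w)\|$, simultaneously for all $w\in\W$, for generalized linear models with the square loss. Their proof first shows that the whole vector $\nabla\Ln(w)$ converges uniformly. The norm of a vector is a supremum over directions $v$, so they must control a product of a function of $\ip{w,x}$ and a function of $\ip{v,x}$. They develop a chain rule for Rademacher complexity for this purpose.

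Only the direction $v=w-\ws$ matters for the risk, where $\ws$ is the true parameter. In that direction the product is a function of $\ip{w,x}$ alone. What is lost is the normalization of $v$: the fast rates need an error bound that shrinks as $w$ approaches $\ws$. We recover it by subtracting a quadratic penalty, and the same penalty supplies the concentration.

Our contributions are the following.
\begin{itemize}
\item We prove a contraction inequality with an exponential moment on the left and a plain expectation on the right (Lemma~\ref{lem:main}). Its proof uses only convexity and $\cosh z\le e^{z^2/2}$.
\item With one application of this inequality we obtain all three parts of the main theorem, with explicit constants (Theorem~\ref{thm:glm}). The slow and fast rates correspond to two choices of the penalty weight.
\item The same proof gives the companion theorem on robust regression (Theorem~\ref{thm:rr}), after a necessary correction to one of its hypotheses.
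\end{itemize}

\paragraph{Related Work}
The ideas used here have clear precedents. \citet[Theorem~3(a)]{mbm} study the derivative along $w-\ws$ in the $\ell_1$ geometry, obtaining a uniform bound of order $\sqrt{\log(nd)/n}$. The same derivative appears in the empirical process condition of \citet{evdg}. Localization by a negative quadratic term is the offset method of \citet{lrs}, and \citet{krv} bound exponential moments of offset processes through an exponential Efron--Stein inequality.

Lemma~\ref{lem:main} combines two classical facts: the contraction principle \citep{lt} and, up to a constant, a consequence of the convex property $(\tau)$ of \citet{maurey}. Our observation is that the two-point proof of contraction by \citet{mz} proves both at once, and that the combined statement is what the theorem needs. The deterministic inequalities \eqref{eq:rd} below come from the proofs of \citet{fss}, and we prove them again. Later work on gradient convergence includes \citet{dd} for non-smooth losses and \citet{xz} for localized, dimension-dependent bounds. None of these results is assumed in our proofs.

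\paragraph{Notation}
Fix a norm $\|\cdot\|$ on $\R^d$ with dual $\|\cdot\|_\star$. Features lie in $\X=\{x:\|x\|\le R\}$ and parameters in $\W=\{w:\|w\|_\star\le B\}$. Given $\ws\in\W$, we abbreviate $\Delta=w-\ws$. The $\eps_t$ are independent uniform signs. The norm is $\beta$-smooth if $\Psi=\frac12\|\cdot\|^2$ satisfies $\Psi(z+x)\le\Psi(z)+\ip{\nabla\Psi(z),x}+\frac\beta2\|x\|^2$ for all $z,x$.

Let $\Sigma=\E[xx^\top]$, and let $\lambda_{\min}$ be its least non-zero eigenvalue. With $I$ the support of $\ws$, the restricted eigenvalue $\psi_{\min}$ is the infimum of $\ip{\nu,\Sigma\nu}/\|\nu\|_2^2$ over all $\nu\neq0$ with $\|\nu_{I^c}\|_1\le\|\nu_I\|_1$. A bound with $\psi_{\min}=0$ in its denominator is vacuous.

\section{Radial Derivatives: Why and How}\label{sec:tools}

Throughout, the loss has the form $\ell(w;x,y)=G(\ip{w,x},y)$, and $G'$ is the derivative in the first argument. We consider the three setups of \citet{fss}.
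\begin{itemize}
\item \textbf{Norm-based:} $\|\cdot\|$ is any $\beta$-smooth norm.
\item \textbf{Low-dimensional:} $\|\cdot\|=\|\cdot\|_2$ and $\beta=1$. Here we take $\ws$ in the range of $\Sigma$. This is no restriction, since projecting onto that range preserves $\W$ and almost surely changes no prediction.
\item \textbf{Sparse:} $\|\cdot\|=\|\cdot\|_\infty$ and $\|\ws\|_1=B$. Here we put $\beta=e\lceil\log(2d)\rceil$.
\end{itemize}
The constant $\beta$ enters only through the following standard bound, which is checked for each setup in Appendix~\ref{app:prelim}:
\begin{equation}\label{eq:type}
\E_\eps\Big\|\sum_{t=1}^n\eps_tx_t\Big\|^2\le\beta nR^2\qquad\text{for all }x_1,\dots,x_n\in\X.
\end{equation}

\subsection{One Direction Suffices: The Why}

We call $D(w)=\ip{\nabla\Lp(w),\Delta}$ the \emph{radial derivative}. In our applications it dominates both the excess risk and the squared prediction error.

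\begin{definition}
For $A,\kappa>0$, the population risk is \emph{$(A,\kappa)$-radially dominated} if
\begin{equation}\label{eq:rd}\tag{RD}
\Lp(w)-L^\star\le A\,D(w)\quad\text{and}\quad\kappa\ip{\Delta,\Sigma\Delta}\le D(w)\qquad\text{for all }w\in\W.
\end{equation}
\end{definition}

Under this condition, a one-sided estimate of $D$ with a quadratic error term yields all three rates.

\begin{proposition}\label{prop:rates}
Assume \eqref{eq:rd}. Let $r>0$ be such that, for each fixed $\lambda>0$, with probability at least $1-\delta$,
\begin{equation}\label{eq:radial}
\ip{\nabla\Lp(w)-\nabla\Ln(w),\Delta}\le\lambda\|\Delta\|_\star^2+\frac{r^2}{4\lambda}\qquad\text{for all }w\in\W.
\end{equation}
Then in each setup, with probability at least $1-\delta$, every $w\in\W$ satisfies
\[
\Lp(w)-L^\star\le
\begin{cases}
2AB\,\big(\|\nabla\Ln(w)\|+r\big)&\text{(norm-based)},\\[4pt]
\dfrac{2A}{\kappa\lambda_{\min}}\big(\|\nabla\Ln(w)\|_2^2+r^2\big)&\text{(low-dimensional)},\\[10pt]
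\dfrac{8A\|\ws\|_0}{\kappa\psi_{\min}}\big(\|\nabla\Ln(w)\|_\infty^2+r^2\big)&\text{(sparse)}.
\end{cases}
\]
\end{proposition}

\subsection{Exponential Contraction: The How}

To establish \eqref{eq:radial} we must remove the non-linearity $G'$ and obtain an exponential tail. The next lemma does both.

\begin{lemma}[Exponential contraction]\label{lem:main}
Let $u,f_1,\dots,f_n,g_1,\dots,g_n$ be bounded real functions on a non-empty set $T$. If $|f_t(w)-f_t(w')|\le|g_t(w)-g_t(w')|$ for all $t$ and all $w,w'\in T$, then
\[
\log\E_\eps\exp\sup_{T}\Big\{u+\sum_{t=1}^n\big(\eps_tf_t-f_t^2\big)\Big\}\;\le\;\E_\eps\sup_{T}\Big\{u+\sum_{t=1}^n\eps_tg_t\Big\}.
\]
\end{lemma}

We apply it with $g_t$ linear in $\Delta$ and $u$ a negative multiple of $\|\Delta\|_\star^2$. Completing the square then bounds the right side by a multiple of the second moment in \eqref{eq:type}, and we get the following.

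\begin{theorem}[Uniform bound for radial derivatives]\label{thm:radial}
Suppose that on $[-BR,BR]$ each function $G'(\cdot,y)$ is bounded in absolute value by $G_1>0$ and is $G_2$-Lipschitz. Assume \eqref{eq:type}, fix $\ws\in\W$ and $\delta\in(0,1)$, and set
\[
M=G_1+2BR\,G_2,\qquad r^2=\frac{8R^2\big(M^2\beta+4G_1^2\log(1/\delta)\big)}{n}.
\]
Then for each $\lambda>0$, inequality \eqref{eq:radial} holds with probability at least $1-\delta$.
\end{theorem}

\section{Application: Smooth Models}\label{sec:smooth}

For a given model it remains to read off the four constants $G_1,G_2,A,\kappa$.

\paragraph{Generalized Linear Model}
Here $y\in\{0,1\}$ and $\ell(w;x,y)=(\sigma(\ip{w,x})-y)^2$ for a link $\sigma:\R\to[0,1]$. The hypotheses are those of \citet{fss}.\footnote{Their derivative bounds are printed without absolute values, but are used with absolute values in their proofs.}

\begin{assumption}\label{ass:glm}
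There are constants $C_\sigma\ge1$ and $c_\sigma>0$ such that

(a) $|\sigma'|,|\sigma''|\le C_\sigma$ on $[-BR,BR]$;

(b) $\sigma'\ge c_\sigma$ on $[-BR,BR]$;

(c) $\E[y\mid x]=\sigma(\ip{\ws,x})$ with $\ws\in\W$.
\end{assumption}

\begin{theorem}[Main theorem]\label{thm:glm}
Under Assumption~\ref{ass:glm}, fix $\delta\in(0,1)$ and put
\[
Q=32\,C_\sigma^2R^2\big((1+4BRC_\sigma)^2\beta+4\log(1/\delta)\big).
\]
In each setup there is an event of probability at least $1-\delta$ on which the corresponding bound holds for all $w\in\W$, and hence for the output of any algorithm with values in $\W$.
\begin{itemize}
\item \textbf{Norm-based setup.}
\[
\Lp(w)-L^\star\le\frac{BC_\sigma}{c_\sigma}\Big(\|\nabla\Ln(w)\|+\sqrt{\frac Qn}\Big).
\]
\item \textbf{Low-dimensional setup.}
\[
\Lp(w)-L^\star\le\frac{C_\sigma}{2c_\sigma^3\,\lambda_{\min}}\Big(\|\nabla\Ln(w)\|_2^2+\frac Qn\Big).
\]
\item \textbf{Sparse setup.}
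\[
\Lp(w)-L^\star\le\frac{2C_\sigma\|\ws\|_0}{c_\sigma^3\,\psi_{\min}}\Big(\|\nabla\Ln(w)\|_\infty^2+\frac Qn\Big).
\]
\end{itemize}
\end{theorem}

\paragraph{Robust Regression}
Here $|y|\le Y$ and $\ell(w;x,y)=\rho(\ip{w,x}-y)$.

\begin{assumption}\label{ass:rr}
There are constants $C_\rho\ge1$ and $c_\rho>0$ such that

(a) $\rho'$ is odd, and $|\rho'|,|\rho''|\le C_\rho$ on $[-BR-Y,BR+Y]$;

(b) $y=\ip{\ws,x}+\zeta$ with $\ws\in\W$ and $\zeta$ conditionally symmetric given $x$;

(c) $h(a)=\E[\rho'(a+\zeta)\mid x]$ satisfies $a\,h(a)\ge c_\rho a^2$ whenever $a=\ip{w-\ws,x}$ with $w\in\W$.
\end{assumption}

\begin{theorem}\label{thm:rr}
Under Assumption~\ref{ass:rr}, the three bounds of Proposition~\ref{prop:rates} hold with
\[
A=\frac{C_\rho}{2c_\rho},\qquad\kappa=c_\rho,\qquad r^2=\frac{8C_\rho^2R^2\big((1+2BR)^2\beta+4\log(1/\delta)\big)}{n}.
\]
\end{theorem}

We now compare these statements and their proofs with the originals.

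\begin{enumerate}
\item[a)] \emph{Strength.} The quantity $\sqrt Q$ has order
\[
BR^2C_\sigma^2\sqrt\beta+C_\sigma R\sqrt\beta+C_\sigma R\sqrt{\log(1/\delta)}.
\]
These are the three terms that the original proof produces. The second arises in the proof of Lemma~7 of \citet{fss} and is absorbed there into the first, which presumes $BRC_\sigma\gtrsim1$. The prefactors in Theorem~\ref{thm:glm} also agree with theirs up to absolute constants. There is no extra factor depending on $n$ and no minimum sample size.

\item[b)] \emph{Simplicity.} Table~\ref{tab:compare} lists the steps that have been removed. One could also shorten the original proof by treating its product with the identity $4ab=(a+b)^2-(a-b)^2$, as in \citet{dms}. That route still needs two nested rounds of scalar contraction and a separate concentration inequality. The present one needs a single induction, which is only slightly longer than the usual proof of scalar contraction.

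\item[c)] \emph{The robust regression hypothesis.} In place of Assumption~\ref{ass:rr}(c), Theorem~4 of \citet{fss} assumes $h'(0)>c_\rho$ and $\rho'>0$ on $(0,\infty)$. Their proof uses (c), and the printed condition does not suffice. Take $d=B=R=Y=1$, $x=1$, $y=\ws=\zeta=0$ and
\[
\rho(0)=0,\qquad\rho'(s)=s\big((1-s^2)^2+\tau\big),\qquad 0<\tau\le1.
\]
The printed condition holds with $c_\rho=1$, and $C_\rho$ can be chosen independently of $\tau$. Yet $w=1$ has excess risk at least $1/6$, while its empirical gradient is $\tau$ for every $n$. Letting $\tau\to0$ and $n\to\infty$ contradicts the claimed bounds. The main theorem is not affected.
\end{enumerate}

\begin{table}[ht]
\centering
\begin{tabular}{p{0.22\textwidth}p{0.42\textwidth}p{0.26\textwidth}}
\toprule
Task & \citet{fss} & This paper\\
\midrule
Remove the non-linearity & Vector contraction (via Khintchine's inequality), its weighted and block forms, the chain rule, then scalar contraction & Lemma~\ref{lem:main}\\[3pt]
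Obtain high probability & McDiarmid's inequality and a concentration bound of \citet{bbm} & The same use of Lemma~\ref{lem:main}, then Markov's inequality\\[3pt]
Pass from \eqref{eq:rd} to rates & Three gradient domination inequalities & Two choices of $\lambda$\\
\bottomrule
\end{tabular}
\caption{The two proofs of the main theorem. Both also use symmetrization, a bound of the type \eqref{eq:type}, and the usual $\ell_1$ cone inequality.}
\label{tab:compare}
\end{table}

\section{Discussion}

The risk bounds of \citet{fss} do not require uniform convergence of the full gradient. Indeed, the proof uses the empirical gradient only through $\ip{\nabla\Ln(w),w-\ws}$. The gradient term can therefore be deleted from all three bounds at any constrained stationary point, meaning any $w\in\W$ with $\ip{\nabla\Ln(w),w-v}\le0$ for all $v\in\W$. This includes boundary points at which the gradient is large.

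Their chain rule remains useful when the full gradient is the object of interest. Appendix~\ref{app:chain} shows that the induction behind Lemma~\ref{lem:main} also yields that rule, with its original constant. We do not address their results on non-smooth losses.

\appendix

\section{Preliminaries}\label{app:prelim}

\begin{proof}[Proof of \eqref{eq:type}]
For a $\beta$-smooth norm, averaging the smoothness inequality over $\pm x$ gives $\E\|z+\eps x\|^2\le\|z\|^2+\beta\|x\|^2$. Apply this $n$ times. The Euclidean norm is $1$-smooth.

For $\ell_\infty$, let $S=\sum_t\eps_tx_t$ and $k=\lceil\log(2d)\rceil$. In the expansion of $\E S_j^{2k}$, a term survives only if its $2k$ indices can be matched into equal pairs. Hence $\E S_j^{2k}\le(2k-1)!!\,n^kR^{2k}\le(knR^2)^k$. By Jensen's inequality, $\E\|S\|_\infty^2\le(\sum_j\E S_j^{2k})^{1/k}\le d^{1/k}knR^2\le eknR^2$.
\end{proof}

\section{Proofs from Section~\ref{sec:tools}}

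\begin{proof}[Proof of Proposition~\ref{prop:rates}]
Write $\gamma=\|\nabla\Ln(w)\|$ and $b=\|\Delta\|_\star$. By \eqref{eq:rd} it suffices to bound $D=D(w)$, and \eqref{eq:radial} gives
\[
D\le\gamma b+\lambda b^2+\frac{r^2}{4\lambda}.
\]
\emph{Slow rate.} Take $\lambda=r/(4B)$. Since $b\le2B$, we get $D\le2B(\gamma+r)$.

\emph{Fast rates.} Suppose that $D\ge mb^2$ for a constant $m>0$, and take $\lambda=m/4$. Since $\gamma b\le mb^2/4+\gamma^2/m$, we get $D\le D/2+(\gamma^2+r^2)/m$, that is, $D\le2(\gamma^2+r^2)/m$. It remains to find $m$.

In the low-dimensional setup, replace $w$ by its projection onto the range of $\Sigma$. Almost surely all $x_t$ lie in that range, so this changes neither $\Lp(w)$ nor $\gamma$. Now $\Delta$ lies in the range too, and \eqref{eq:rd} gives $m=\kappa\lambda_{\min}$.

In the sparse setup, $\|\ws\|_1\ge\|w\|_1\ge\|\ws\|_1-\|\Delta_I\|_1+\|\Delta_{I^c}\|_1$. Thus $\|\Delta_{I^c}\|_1\le\|\Delta_I\|_1$, and
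\[
b^2\le4\|\Delta_I\|_1^2\le4\|\ws\|_0\|\Delta\|_2^2\le\frac{4\|\ws\|_0}{\psi_{\min}}\ip{\Delta,\Sigma\Delta}.
\]
So \eqref{eq:rd} gives $m=\kappa\psi_{\min}/(4\|\ws\|_0)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Restricting to near-maximizers of the $2^n$ suprema on the left, we may assume that $T$ is finite. The function
\[
J(a,b)=\log\frac{e^a+e^b}{2}=\frac{a+b}2+\log\cosh\frac{a-b}2
\]
is convex and increasing in each argument.

\emph{One sign.} Let $w_\pm$ maximize $u\pm f-f^2$, with maximum values $a_\pm$. Evaluating each objective at the other's maximizer shows that $f(w_-)\le\frac12(a_+-a_-)\le f(w_+)$. Since $\log\cosh z\le z^2/2$,
\begin{align*}
2J(a_+,a_-)&\le a_++a_-+f(w_+)^2+f(w_-)^2\\
&=u(w_+)+u(w_-)+f(w_+)-f(w_-)\\
&\le u(w_+)+u(w_-)+|g(w_+)-g(w_-)|\\
&\le\max(u+g)+\max(u-g).
\end{align*}
This is the case $n=1$.

\emph{Induction.} Put $U=u+\sum_{t<n}\eps_tg_t$ and $Z_\pm=\max(U\pm f_n-f_n^2)$. For each value of $\eps_n$, apply the induction hypothesis with $u+\eps_nf_n-f_n^2$ in place of $u$. This bounds the left side of the lemma by $J(\E Z_+,\E Z_-)$. By Jensen's inequality and then the case of one sign,
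\[
J(\E Z_+,\E Z_-)\le\E J(Z_+,Z_-)\le\E\max(U+\eps_ng_n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:radial}]
Let $\eta=\lambda n/(8G_1^2R^2)$, and define on $\W$
\[
f_t(w)=\frac{2\eta}{n}\,G'(\ip{w,x_t},y_t)\,\ip{\Delta,x_t},\qquad
g_t(w)=\frac{2\eta M}{n}\ip{\Delta,x_t},\qquad
u(w)=-\frac{\eta\lambda}{2}\|\Delta\|_\star^2.
\]
For $|s^\star|\le BR$, the map $s\mapsto G'(s,y)(s-s^\star)$ is $M$-Lipschitz on $[-BR,BR]$. So $f_t$ and $g_t$ satisfy the hypothesis of Lemma~\ref{lem:main}. Moreover, by the choice of $\eta$,
\begin{equation}\label{eq:squares}
\sum_tf_t^2\le\frac{4\eta^2G_1^2R^2}{n}\|\Delta\|_\star^2=-u.
\end{equation}
We must bound
\[
V=\sup_{w\in\W}\big\{\ip{\nabla\Lp(w)-\nabla\Ln(w),\Delta}-\lambda\|\Delta\|_\star^2\big\}.
\]
The functional $\Phi(F)=\exp\sup_\W\{2u+F\}$ is convex, and $e^{\eta V}=\Phi\big(\frac12\sum_t(\E f_t-f_t)\big)$. Let the $\tilde f_t$ be built from an independent copy of the sample. Jensen's inequality, the symmetry of $\tilde f_t-f_t$, and convexity once more give
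\[
\E e^{\eta V}\le\E\,\Phi\Big(\frac12\sum_t\eps_t(\tilde f_t-f_t)\Big)\le\E\,\Phi\Big(\sum_t\eps_tf_t\Big).
\]
Now fix the sample and put $S=\sum_t\eps_tx_t$. By \eqref{eq:squares} we have $2u\le u-\sum_tf_t^2$. So Lemma~\ref{lem:main}, completing the square, and \eqref{eq:type} give
\[
\log\E_\eps\Phi\Big(\sum_t\eps_tf_t\Big)
\le\eta\,\E_\eps\sup_{w\in\W}\Big\{\frac{2M}{n}\ip{\Delta,S}-\frac\lambda2\|\Delta\|_\star^2\Big\}
\le\eta\,\frac{2M^2\,\E_\eps\|S\|^2}{\lambda n^2}
\le\eta\,\frac{2M^2\beta R^2}{\lambda n}.
\]
The last bound does not depend on the sample. By Markov's inequality, with probability at least $1-\delta$,
\[
V\le\frac{2M^2\beta R^2}{\lambda n}+\frac{\log(1/\delta)}{\eta}=\frac{r^2}{4\lambda}.\qedhere
\]
\end{proof}

\section{Proofs from Section~\ref{sec:smooth}}

In both proofs we write $a=\ip{\Delta,x}$, so that $\E a^2=\ip{\Delta,\Sigma\Delta}$.

\begin{proof}[Proof of Theorem~\ref{thm:glm}]
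Here $G'=2(\sigma-y)\sigma'$ and $|\sigma-y|\le1$. So Theorem~\ref{thm:radial} applies with $G_1=2C_\sigma$ and $G_2=4C_\sigma^2$, which gives $r^2=Q/n$.

By the mean value theorem, $\sigma(\ip{w,x})-\sigma(\ip{\ws,x})=qa$ for some $q=q(x)\in[c_\sigma,C_\sigma]$. Assumption~\ref{ass:glm}(c) then gives
\[
\Lp(w)-\Lp(\ws)=\E[q^2a^2]\le C_\sigma\E[qa^2],\qquad
D(w)=2\E[\sigma'(\ip{w,x})\,qa^2]\ge2c_\sigma\E[qa^2].
\]
Hence $\Lp(\ws)=L^\star$, and \eqref{eq:rd} holds with $A=C_\sigma/(2c_\sigma)$ and $\kappa=2c_\sigma^2$. Apply Proposition~\ref{prop:rates}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rr}]
Theorem~\ref{thm:radial} applies with $G_1=G_2=C_\rho$. By the symmetry of $\zeta$, we have $D(w)=\E[a\,h(a)]\ge c_\rho\E a^2$. In particular $\Lp$ is non-decreasing along segments leaving $\ws$, so $\Lp(\ws)=L^\star$. Since $\rho'$ is odd, $\E[\rho'(-\zeta)\mid x]=0$, and Taylor's theorem gives
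\[
\Lp(w)-L^\star=\E[\rho(a-\zeta)-\rho(-\zeta)]\le\frac{C_\rho}2\E a^2\le\frac{C_\rho}{2c_\rho}D(w).
\]
Apply Proposition~\ref{prop:rates}.
\end{proof}

\section{Additional Results}\label{app:chain}

Nothing above depends on this appendix. It derives the chain rule of \citet[Theorem~1]{fss} from the same induction. The derivation is essentially the vector contraction argument of \citet{maurer}, applied directly. We claim no novelty for it beyond omitting the weighted and block-wise lemmas.

\begin{theorem}
Let $G_t:\R^K\to\R$ and $F_t:\R^d\to\R^K$ be differentiable, with $\|\nabla G_t\|_2\le L_G$ and $\sum_k\|\nabla F_{t,k}\|^2\le L_F^2$. Let $\xi_1,\dots,\xi_n$ be independent and uniform on $\{\pm1\}^K$. For any non-empty $\W\subseteq\R^d$,
\[
\E\sup_{w\in\W}\Big\|\sum_t\eps_t\nabla(G_t\circ F_t)(w)\Big\|
\le2L_F\,\E\sup_{w\in\W}\sum_t\ip{\xi_t,\nabla G_t(F_t(w))}
+2L_G\,\E\sup_{w\in\W}\Big\|\sum_{t,k}\xi_{t,k}\nabla F_{t,k}(w)\Big\|.
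\]
\end{theorem}

\begin{proof}
We need the inequality $\|z\|_2\le\sqrt2\,\E|\ip{\xi,z}|$ of \citet{szarek}, for $\xi$ uniform on $\{\pm1\}^m$. Here is the proof of \citet{lo}. Let $\phi(\xi)=|\ip{\xi,z}|$. By the triangle inequality, the sum of $\phi$ over the $m$ neighbours of $\xi$ is at least $(m-2)\phi(\xi)$. Multiplying by $\phi(\xi)$, averaging, and expanding in the Walsh basis gives $\sum_{H\subseteq[m]}(1-|H|)\widehat\phi(H)^2\ge0$. Since $\phi$ is even, its singleton coefficients vanish. Hence $2(\E\phi)^2\ge\E\phi^2=\|z\|_2^2$.

Next, Lemma~\ref{lem:main} remains true if the $\eps_tg_t$ are replaced by independent symmetric random functions $X_t$, each taking finitely many bounded values, such that $|f_t(p)-f_t(p')|\le\E|X_t(p)-X_t(p')|$ for all $p,p'\in T$. In the case of one sign, replace $g$ by $X$ in the last two lines and take expectations. The induction is unchanged. Apply this version to $\eta f_t$ and $\eta X_t$ with $u=0$, use $\E Z\le\log\E e^Z$, divide by $\eta$, and let $\eta\downarrow0$. The result is
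\begin{equation}\label{eq:compare}
\E\sup_T\sum_t\eps_tf_t\le\E\sup_T\sum_tX_t.
\end{equation}
Take $T=\W\times\{v:\|v\|_\star\le1\}$. Put $a_t=\nabla G_t(F_t(w))$, $b_t=(\ip{\nabla F_{t,k}(w),v})_{k\le K}$ and
\[
f_t=\ip{a_t,b_t}=\ip{\nabla(G_t\circ F_t)(w),v},\qquad X_t=2L_F\ip{\xi_t,a_t}+2L_G\ip{\tilde\xi_t,b_t},
\]
where the $\tilde\xi_t$ are independent copies of the $\xi_t$. We have $\|a_t\|_2\le L_G$ and $\|b_t\|_2\le L_F$. With primes marking values at a second point of $T$, the Cauchy--Schwarz inequality and Szarek's inequality in $\R^{2K}$ give
\[
|f_t-f_t'|\le L_F\|a_t-a_t'\|_2+L_G\|b_t-b_t'\|_2\le\E|X_t-X_t'|.
\]
Apply \eqref{eq:compare} and split the supremum on the right into its two parts.
\end{proof}

\end{document}
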